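# Sharp Alphabet-Free Bounds for the Low-Rank Interpretation of Feature Extraction in Deep Feedforward Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local geometric analysis predicts that a neural network with $k$ features computes a rank-$k$ approximation of a matrix built from Bayes actions. Existing results derive this from a quadratic surrogate of the risk, for fixed marginals and vanishing dependence between data and label. In this paper, we prove the prediction for the true risk, with non-asymptotic error bounds. If the dependence is at most $\epsilon$ in the $L^q$ norm, the square root of the optimal excess risk is within $O(\epsilon\min\{1,\sqrt k\epsilon\}^{(q-2)/(q+2)})$ of the predicted value. Given a spectral gap, the same rate holds for the optimal pre-activations in a truncated $L^2$ distance. For softmax regression the constants are absolute, and the rate is attained for all $k$, $\epsilon\le1$ and $q\ge2$. Hence, for $q>2$, the interpretation holds uniformly over alphabets exactly when $k\epsilon^2\to0$. We also allow softmax regression a component of dependence that is small only in operator norm, so that the mutual information may diverge.

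## I. Introduction

The last hidden layer of a neural network often has far fewer neurons than there are inputs or labels. It is natural to ask what such a layer keeps. Shisher, Ornee, and Sun [1] gave an answer for general loss and activation functions. When the data $X$ and the label $Y$ are weakly dependent, they expand the excess risk as a quadratic function plus an $o(\epsilon^2)$ remainder. Their main result, [1, Theorem 3], minimizes the quadratic function by a truncated singular value decomposition (SVD).

That analysis assumes that some optimal network approximates the Bayes action at every input [1, Assumption 3]. Its remainder has no rate and depends on the alphabets and the marginals. It therefore gives no guarantee for a given network with many inputs, labels or features. This paper makes the following contributions.

- We bound the distance from the true optimal risk, and from every nearly optimal network, to the SVD prediction (Theorems 1–2, Corollary 1). No bound on the weights and no approximation property of the optimum is assumed. The bounds also apply to hidden layers (Corollary 2).
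- We show that the rate is optimal jointly in the width, the strength of the dependence, and the norm that measures it (Theorem 3). The interpretation can fail once $k$ is of order $\epsilon^{-2}$. Under a bound on the $\chi^2$-mutual information alone, it can fail already at $k=1$.
- For softmax regression, we go beyond weak dependence: the $\chi^2$-mutual information need enter the bound only through its logarithm. This covers empirical distributions in which almost all pairs $(x,y)$ are unobserved (Corollary 3).

### A. Related Work

The closest works are [1] and the analysis of softmax regression by Huang, Xu, Zheng, and Wornell [2], developed further in [3], [4]. Their comparisons between likelihood training and the SVD are asymptotic in the dependence. In statistics, the same first-order relation links log-bilinear models with correspondence analysis [5]. Xu and Zheng [6] show, without weak dependence, that many losses lead to features that are functions of the maximal correlation functions. This does not single out the leading $k$ of them.

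Expansions of the word2vec loss around the origin are studied in [7], [8], where agreement with the original loss is demonstrated numerically. Rank-error bounds for softmax attention are given in [9], with lower bounds that involve a floor on the target probabilities. To our knowledge, neither a sharp alphabet-free comparison nor the threshold $k\asymp\epsilon^{-2}$ was known.

Our main tool is the coherence-reducing reweighting of Cohen et al. [10]. Leverage scores have been used to control non-quadratic losses in sparsification [11]. Rescaling a low-rank matrix before testing it against an operator norm is an idea of Forster [12]. Our lower bound reduces the rank of a matrix by changing a corner block, a device from matrix rigidity [13].

## II. Model and Problem

### A. Network Model

For $x$ in a finite set $\mathcal X$, the hidden layers compute
$$\mathbf f^{(i)}(x)=\mathbf h^{(i)}\big(\mathbf W^{(i)\mathrm T}\mathbf f^{(i-1)}(x)+\mathbf b^{(i)}\big)\in\mathbb R^{k_i},\qquad i=1,\dots,m,$$
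from an input encoding $\mathbf f^{(0)}$. Write $\mathbf f=\mathbf f^{(m)}$ and $k=k_m\ge1$. The output layer produces the action
$$\mathbf a(x)=\mathbf h(\mathbf W^{\mathrm T}\mathbf f(x)+\mathbf b)\in\mathbb R^n,\tag{1}$$
where $\mathbf h$ applies an activation function $h$ to each coordinate.

### B. Supervised Learning Problem

Let $P_{X,Y}$ be a distribution on a finite set $\mathcal X\times\mathcal Y$ with positive marginals, and let $L(y,\mathbf a)$ be a loss. We study the optimal excess risk
$$\mathcal E_k=\inf_{\mathbf f,\mathbf W,\mathbf b}\mathbb E[L(Y,\mathbf a(X))]-\sum_xP_X(x)\inf_{\mathbf a}\mathbb E[L(Y,\mathbf a)\mid X=x],\tag{2}$$
where the last infimum is over the image of $\mathbf h$.

As in [1, Theorem 3], the feature $\mathbf f:\mathcal X\to\mathbb R^k$ is freely designable. For hidden layers of limited expressive power, our lower bounds on the risk remain valid, and so does Theorem 2(a)–(b). We consider two settings.

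*General losses.* The output neurons are partitioned into *heads* $j\in\mathcal J$, and $L(y,\mathbf a)=\sum_j\nu(j)L_j(y,\mathbf a_j)$ for a positive probability vector $\nu$. With a single head, this places no structure on $L$. For a distribution $P$ on $\mathcal Y$, a Bayes action $\mathbf a_{j,P}$ minimizes $\mathbb E_PL_j(Y,\cdot)$. We assume that Bayes actions exist for $P_Y$ and for every $P_{Y|X=x}$.

Choose $\tilde{\mathbf b}_j$ with $\mathbf h(\tilde{\mathbf b}_j)=\mathbf a_{j,P_Y}$. Let $\mathbf J_j$ be the Jacobian of $\mathbf h$ there, and let $\mathbf R_j^{\mathrm T}\mathbf R_j$ be the Hessian of $\mathbb E L_j(Y,\cdot)$ at $\mathbf a_{j,P_Y}$. Both $\mathbf J_j$ and $\mathbf R_j$ are assumed invertible.

*Softmax regression.* Here $h=\exp$ and $L(y,\mathbf a)=-\log(a_y/\sum_{y'}a_{y'})$. We treat each label as a head, so that $\mathcal J=\mathcal Y$, and we set $\nu=P_Y$.

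### C. Problem Reformulation

An *array* $Z$ assigns to each $(x,j)$ a vector with one coordinate per neuron of head $j$. We write $|\cdot|$ for the Euclidean norm. Integrals, inner products and the norms $\|\cdot\|_q$ of arrays refer to $\mu=P_X\otimes\nu$.

Let $[Z]$ be the $n\times|\mathcal X|$ matrix with blocks $\sqrt{\mu(x,j)}Z(x,j)$. The rank and the operator norm of $Z$ are those of $[Z]$. We also use
$$\|Z\|_\wedge=\big\|\min\{|Z|,1\}\big\|_2,$$
which satisfies the triangle inequality and is at most $\|Z\|_2$.

For general losses, define
$$Z(x,j)=\mathbf R_j\mathbf J_j\big(\mathbf W_j^{\mathrm T}\mathbf f(x)+\mathbf b_j-\tilde{\mathbf b}_j\big),\qquad A(x,j)=\mathbf R_j\big(\mathbf a_{j,P_{Y|X=x}}-\mathbf a_{j,P_Y}\big).\tag{3}$$
Let $D_{x,j}(z)\ge0$ be the conditional excess risk of $L_j$ given $X=x$, when $Z(x,j)=z$.

For softmax regression, let $\phi(z)=e^z-1-z$ and define
$$A(x,y)=\frac{P_{X,Y}(x,y)}{P_X(x)P_Y(y)}-1,\qquad D_{x,y}(z)=\phi(z)-Az+(1+A)\log(1+A)-A,\tag{4}$$
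where $A=A(x,y)$ and $0\log0=0$. Then $D_{x,y}\ge0$, and $I_{\chi^2}=\|A\|_2^2$ is the $\chi^2$-mutual information. A network with output distribution $Q(y|x)$ has the array $Z(x,y)=\log(Q(y|x)/P_Y(y))$.

In both settings, the array of a network belongs to
$$\mathcal M_k=\{Z:\ Z(x,j)=\mathbf G_j\mathbf f(x)+\boldsymbol\beta_j+b_0(x),\ \ \mathbf f(x)\in\mathbb R^k\}.\tag{5}$$
All parameters in (5) are free, except that $b_0\equiv0$ for general losses. Put
$$\mathcal E(Z)=\int D_{x,j}(Z(x,j))\,d\mu,\qquad \mathcal Q(Z)=\tfrac12\|Z-A\|_2^2.\tag{6}$$
The excess risk of a network is $\mathcal E(Z)$, and $\mathcal E_k=\inf_{\mathcal M_k}\mathcal E$. For softmax regression this is the multinomial–Poisson transformation [14]. Indeed, minimizing over $b_0(x)$ enforces $\sum_yP_Y(y)e^{Z(x,y)}=1$, and then $\mathcal E$ is the conditional KL divergence.

The function $\mathcal Q$ is the surrogate of [1], [2]. Let $\Pi$ be the orthogonal projection onto the linear space $\mathcal M_0$. For $Z\in\mathcal M_k$, the array $Z-\Pi Z$ is obtained by dropping the offsets and centering $\mathbf f$ (and also $\mathbf G_j$, for softmax). Hence it has rank at most $k$.

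With one head, $\tilde{\mathbf B}=[A-\Pi A]$ is the matrix of [1]. For softmax, $\Pi A=0$ and $\tilde{\mathbf B}$ is the canonical dependence matrix of [2]. Write its SVD as
$$(A-\Pi A)(x,j)=\sum_i\sigma_if_i^*(x)g_i^*(j),\qquad \sigma_1\ge\sigma_2\ge\cdots,$$
with orthonormal $f_i^*\in L^2(P_X)$ and $g_i^*\in L^2(\nu)$. Terms beyond the rank are zero. By the Eckart–Young theorem [15], a minimizer of $\mathcal Q$ on $\mathcal M_k$ and the minimum value are
$$Z^*=\Pi A+\sum_{i\le k}\sigma_if_i^*g_i^*,\qquad \mathcal Q_k=\frac12\sum_{i>k}\sigma_i^2.\tag{7}$$
This is [1, Theorem 3]. Our goal is to compare (7) with the true problem (2).

## III. Main Results: Low-Rank Structure of the True Optimum

### A. Non-asymptotic Analysis of the Output Layer

We need one assumption. It involves a function $\omega(x,j)\ge|A(x,j)|$ that measures the dependence at $(x,j)$.

**Assumption 1.** There is $K\ge1$ such that the following hold at each $(x,j)$, where we omit $(x,j)$ from the notation and set $r(z)=D(z)-\frac12|z-A|^2$.

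- (a) $D(z)\ge K^{-1}\min\{|z|^2,1\}-K\omega^2$ for all $z$.
- (b) $D(z)\le K(|z|^2+\omega^2)$ for $|z|\le1/K$.
- (c) If $\omega\le1/K$, then $D(A)\le K\omega^4$, and $|\nabla r(z)|\le K(|z|^2+\omega^2)$ for $|z|\le1/K$.

The loss may be non-convex or bounded, and $\omega$ need not be small.

**Lemma 1.** *(i) Softmax regression satisfies Assumption 1 for every $P_{X,Y}$, with $\omega=|A|$ and an absolute constant $K$.*

*(ii) Consider a general loss with one head. Suppose that $L$ is bounded below, and that $L(y,\cdot)$ and $\mathbf h$ are $C^3$ near $\mathbf a_{P_Y}$ and $\tilde{\mathbf b}$, respectively. Suppose also that the infimum of $\mathbb EL(Y,\mathbf h(\cdot))$ outside any neighborhood of $\tilde{\mathbf b}$ exceeds its value at $\tilde{\mathbf b}$. Then Assumption 1 holds with*
$$\omega(x)=\max\{|A(x)|,\chi(x)\},\qquad \chi(x)^2=D_{\chi^2}(P_{Y|X=x}\|P_Y).$$
*Moreover, $\omega(x)=O(\chi(x))$ for small $\chi(x)$. All constants depend only on $L$, $h$ and $P_Y$.*

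*Proof.* See Appendix A. ∎

Part (ii) asks for more smoothness than [1] and for a nondegenerate, separated minimum. These conditions concern only the loss, the activation and $P_Y$, and not the unknown optimal network.

From now on, $c,C,c_0,C_0,\dots$ denote positive constants that depend only on $K$. For softmax regression they are absolute. Our error bound splits the dependence into a bounded part and a remainder.

**Definition 1.** A pair $(\alpha,t)$ with $\alpha>0$ is *admissible* in either of the following cases.

- *Type I.* Assumption 1 holds and $t=\|(\omega-\alpha)_+\|_2$.
- *Type II.* The problem is softmax regression, $A=A_0+N$ with $\|A_0\|_\infty\le\alpha\le1/12$ and $\|N\|_{\rm op}\le s$ for some $s\in(0,1]$, and $t=ks\log\big(e(1+I_{\chi^2})/s\big)$.

For an admissible pair, set
$$\Delta=\sqrt k\,\alpha^2+t.\tag{8}$$

The main case in the analysis is
$$t\le\alpha,\qquad\sqrt k\,\alpha\le c_0,\tag{9}$$
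and the local region that we use is
$$\mathcal R=\{Z\in\mathcal M_k:\ \|Z\|_\infty\le1/K,\ \ \|Z\|_4^2\le C_0\sqrt k\,\alpha^2\}.\tag{10}$$
A good network may have very large pre-activations on rare pairs $(x,j)$. The next lemma moves it into $\mathcal R$ at small cost and without adding a feature.

**Lemma 2.** *There are $c_0\le1/(2K)$ and $C_0$ with the following property. Let $(\alpha,t)$ be admissible and satisfy (9), and let $\Phi\in\{\mathcal E,\mathcal Q\}$. If $Z\in\mathcal M_k$ and $\Phi(Z)\le\Phi(0)+\alpha^2$, then there are $Z'\in\mathcal R$ and $F\subseteq\mathcal X$ such that the features of $Z$ and $Z'$ agree on $F$ and*
$$\Phi(Z')+c\big(\|Z-Z'\|_\wedge^2+\alpha^2P_X(F^c)\big)\le\Phi(Z)+C\Delta^2.\tag{11}$$

*Proof.* See Appendix B. ∎

**Lemma 3.** *Let $(\alpha,t)$ be admissible and satisfy (9). For $Z,Z'\in\mathcal R$,*
$$\big|\mathcal E(Z)-\mathcal E(Z')-\mathcal Q(Z)+\mathcal Q(Z')\big|\le C\Delta\big(\|Z-Z'\|_2+\Delta\big).\tag{12}$$
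*For a pair of type I, also*
$$\big|\sqrt{\mathcal E(Z)}-\sqrt{\mathcal Q(Z)}\big|\le C\Delta.\tag{13}$$

*Proof.* See Appendix C. ∎

These lemmas determine the optimal risk. For softmax regression, let $I_k=I(X;Y)-\mathcal E_k$ be the best reduction of cross-entropy that $k$ features can achieve. Let $H_k=\frac12\sum_{i\le k}\sigma_i^2$ be the optimal H-score of [2].

**Theorem 1.** *For every admissible pair of type I,*
$$\big|\sqrt{\mathcal E_k}-\sqrt{\mathcal Q_k}\big|\le C\Delta.\tag{14}$$
*For softmax regression and every admissible pair of either type,*
$$\big|\sqrt{I_k}-\sqrt{H_k}\big|\le C\Delta.\tag{15}$$

*Proof.* See Appendix D. ∎

Theorem 1 needs neither (9) nor a spectral gap. To identify the optimal networks, let $\gamma=1-\sigma_{k+1}/\sigma_k$, with $\gamma=1$ if $\sigma_{k+1}=0$. Let $\mathbf f^*=(\sigma_1f_1^*,\dots,\sigma_kf_k^*)^{\mathrm T}$.

**Theorem 2.** *Let $(\alpha,t)$ be admissible, $\gamma>0$ and $\delta\ge0$. Let $Z\in\mathcal M_k$ have feature $\mathbf f$ and satisfy $\mathcal E(Z)\le\mathcal E_k+\delta^2$.*

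*(a) $\|Z-Z^*\|_\wedge\le C(\Delta+\delta)/\gamma$.*

*(b) There are a set $F\subseteq\mathcal X$ with $P_X(F^c)\le C(\Delta+\delta)^2/\alpha^2$ and an affine map $\mathbf T$ such that*
$$\sum_{x\in F}P_X(x)\,|\mathbf T(\mathbf f(x))-\mathbf f^*(x)|^2\le C(\Delta+\delta)^2/\gamma^2.$$

*(c) Conversely, some $Z^\circ\in\mathcal M_k$ satisfies $\|Z^\circ-Z^*\|_2^2\le C\Delta^2/\gamma$ and $\mathcal E(Z^\circ)\le\mathcal E_k+C\Delta^2/\gamma$.*

*Proof.* See Appendix E. ∎

By Theorem 2, every nearly optimal network contains the leading $k$ singular functions, up to an affine map and a small set of inputs. Choosing $\alpha$ gives an explicit rate. For $2\le q\le\infty$, define
$$\Psi_q(k,\epsilon)=\epsilon\,\min\{1,\sqrt k\,\epsilon\}^{\frac{q-2}{q+2}},\tag{16}$$
where the exponent is $1$ for $q=\infty$.

**Corollary 1.** *If Assumption 1 holds and $\|\omega\|_q\le\epsilon$ for some $\epsilon>0$, then some pair of type I has $\Delta\le2\Psi_q(k,\epsilon)$.*

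*Proof.* If $\rho=\sqrt k\epsilon\le1$, take $\alpha=\epsilon\rho^{-2/(q+2)}$. Then $\sqrt k\alpha^2=\Psi_q$. Also $t^2\le\epsilon^q\alpha^{2-q}=\Psi_q^2$ for finite $q$, and $t=0$ for $q=\infty$. If $\sqrt k\epsilon>1$, take $\alpha^2=\epsilon/\sqrt k$ and use $t\le\epsilon$. ∎

In particular, $\|\omega\|_\infty\le\epsilon$ implies
$$\Big|\mathcal E_k-\frac12\sum_{i>k}\sigma_i^2\Big|\le C\sqrt k\,\epsilon^3,$$
and every minimizer satisfies $\|Z-Z^*\|_\wedge\le C\sqrt k\epsilon^2/\gamma$.

In the regime of [1], [2], the marginals are fixed and $I_{\chi^2}\le\epsilon^2\to0$. Then $\|\omega\|_\infty=O(\epsilon)$ in both cases of Lemma 1, so the $o(\epsilon^2)$ error in the optimal risk improves to $O(\epsilon^3)$. The next theorem shows that the rate (16) cannot be improved.

**Theorem 3.** *There are absolute constants $\eta_0,C>0$ with the following property. For all $0<\eta\le\eta_0$, $k\ge1$, $2\le q\le\infty$ and $0<\epsilon\le1$, there is a softmax regression problem with $|\mathcal X|=|\mathcal Y|=3k$, $\|A\|_q\le\epsilon$ and $\gamma\ge1/3$ such that*
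$$\sqrt{\mathcal Q_k}\ge\tfrac14\eta^{7/2}\,\Psi_q(k,\epsilon),\qquad\mathcal E_k\le C\eta\,\mathcal Q_k.$$
*Moreover, every $Z\in\mathcal M_k$ with $\mathcal E(Z)\le\mathcal E_k+\eta\mathcal Q_k$ satisfies $\|Z-Z^*\|_\wedge\ge\sqrt{\mathcal Q_k}$.*

*Proof.* See Appendix F. ∎

Fix a small $\eta$ and combine Theorems 1 and 3 with Corollary 1. For softmax regression we obtain
$$c\,\Psi_q(k,\epsilon)\le\sup_{\|A\|_q\le\epsilon}\big|\sqrt{\mathcal E_k}-\sqrt{\mathcal Q_k}\big|\le C\,\Psi_q(k,\epsilon),$$
where the supremum is over joint distributions on all finite alphabets. For fixed $q>2$, the expansion $\mathcal E_k=\mathcal Q_k+o(\epsilon^2)$ therefore holds uniformly if and only if $k\epsilon^2\to0$. For $q=2$, which is the $\epsilon$-dependence of [1], [2], it is not uniform for any $k$.

### B. Non-asymptotic Analysis of Hidden Layers

We use the reduction of [1]. Freeze all layers after the $i$-th hidden layer, and let $L^{(i)}(y,\mathbf a)$ be the loss incurred when that layer outputs $\mathbf a$. Training $(\mathbf f^{(i-1)},\mathbf W^{(i)},\mathbf b^{(i)})$ is then an instance of (2) with one head. This gives the following result.

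**Corollary 2.** *Suppose that $L^{(i)}$ and $h^{(i)}$ satisfy the conditions of Section II-B and Lemma 1(ii). Then (14), Theorem 2 and Corollary 1 hold for the $i$-th hidden layer, with $k=k_{i-1}$ and with $A$ formed from the Bayes actions of $L^{(i)}$. The constants depend only on $L^{(i)}$, $h^{(i)}$ and $P_Y$.*

Thus the solution in [1, Corollary 4] approximates the true optimum of the layer, uniformly in $\mathcal X$ and $P_X$.

### C. Two Examples

*1) Softmax regression on sparse data.* An empirical distribution can be strongly dependent even when the population is weakly dependent. Pairs of type II handle this situation.

**Corollary 3.** *Let $P_{X,Y}$ be the empirical distribution of $n_s\ge3$ independent samples from $P^0$. Suppose that all marginal probabilities of $P^0$ are at least $p_0$, and that $|P^0/(P_X^0P_Y^0)-1|\le\epsilon$ everywhere, with $0<\epsilon\le1/12$. If $p_0n_s\ge C\log n_s$, then with probability at least $1-1/n_s$ some pair of type II has*
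$$\Delta\le\sqrt k\,\epsilon^2+\frac{Ck\log^{3/2}n_s}{\sqrt{p_0n_s}}.$$

*Proof.* See Appendix G. ∎

For example, let $P^0$ have uniform marginals on $n$ inputs and $n$ labels. Then (15) and Theorem 2 hold with $\Delta=o(\epsilon)$ whenever $k\epsilon^2\to0$ and $n_s\gg k^2n\epsilon^{-2}\log^3n_s$. On the same event, the support of $P_{X,Y}$ has $\mu$-measure at most $4n_s/n^2$, so $I(X;Y)\ge\log(n^2/(4n_s))$. This diverges when $n_s\ll n^2$.

*2) Minimum mean-square estimation.* Let $L(\mathbf y,\mathbf a)=|\mathbf y-\mathbf a|^2/(2n)$, with one head per neuron and $\nu(j)=1/n$. Suppose that $h$ is nondecreasing and that all means and conditional means lie in its image. Suppose also that, for some $\kappa\in(0,1]$ and all $j$, we have $h'(\tilde b_j)\ge\kappa$, and $|h''|\le1/\kappa$ within distance $\kappa$ of $\tilde b_j$. Then
$$A(x,j)=\mathbb E[Y_j|X=x]-\mathbb E[Y_j],\qquad D(z)=\tfrac12(g(z)-A)^2,$$
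where $g(z)=h(\tilde b_j+z/h'(\tilde b_j))-h(\tilde b_j)$.

Near zero, $g(z)=z+O(z^2)$ and $g'(z)=1+O(|z|)$. Since $r'=(g-z)g'+(z-A)(g'-1)$, parts (b) and (c) of Assumption 1 hold with $\omega=|A|$. By monotonicity, $|g(z)|$ is at least a constant times $\min\{|z|,1\}$, so $D\ge g^2/4-A^2/2$ gives part (a).

Here $K$ depends only on $\kappa$, and not on $n$. This covers sigmoid and tanh outputs away from saturation, as well as ReLU outputs with $\mathbb E[Y_j]>\kappa$.

## IV. Conclusion

We have shown that the truncated SVD describes the true optimum of the training problem, and we have found the exact order of its worst-case error under $L^q$ weak dependence. We do not know whether the factor $k\log(\cdot)$ in the type II bound is optimal. Our results concern global and near-global optima, and they leave open whether gradient descent finds them.

## Appendix A. Proof of Lemma 1

(i) For $|z|\le1$ we have $z^2/3\le\phi(z)\le z^2$. By convexity, $\phi(z)\ge|z|/3$ for $|z|\ge1$. Using $uz\le z^2/6+3u^2/2$ in the first range and $uz\le|z|/6$ in the second, we obtain
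$$\phi(z)-uz\ge\tfrac16\min\{z^2,1\}-\tfrac32u^2\qquad(z\in\mathbb R,\ |u|\le1/6).\tag{17}$$

Since $0\le D(0)\le A^2$, this gives (a) when $|A|\le1/6$ and $K\ge6$. When $|A|>1/6$, the right side of (a) is negative. Part (b) follows from $D(z)\le z^2+|Az|+A^2$ for $|z|\le1$.

Finally, $r'=\phi$, and $D(z)=(1+A)\phi(z-\log(1+A))$ for $A>-1$. Since $|A-\log(1+A)|\le A^2$ for $|A|\le1/2$, part (c) follows.

(ii) In this part, constants depend on $L,h,P_Y$. Assume without loss of generality that $L\ge0$. Put $P=P_{Y|X=x}$, $\chi=\chi(x)$, and
$$\ell_P(z)=\mathbb E_PL\big(Y,\mathbf h(\tilde{\mathbf b}+(\mathbf{RJ})^{-1}z)\big).$$
At $0$, the function $\ell_{P_Y}$ has gradient zero and Hessian $\mathbf I$. Also $|P(y)/P_Y(y)-1|\le C\chi$. Hence $\nabla\ell_P(0)=O(\chi)$ and $\nabla^2\ell_P(z)=\mathbf I+O(|z|+\chi)$ near $0$. Choose $r_0,\chi_0$ so that this Hessian lies between $\mathbf I/2$ and $2\mathbf I$ for $|z|\le r_0$ and $\chi\le\chi_0$.

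By separation, $\ell_{P_Y}(z)\ge\ell_{P_Y}(0)+2c$ for $|z|\ge r_0$. We have $\ell_P\ge(1-C\chi)\ell_{P_Y}$ and $\ell_P(0)\le\ell_{P_Y}(0)+C\chi$. After decreasing $\chi_0$, it follows that $\ell_P(z)\ge\ell_P(0)+c$ for $|z|\ge r_0$ and $\chi\le\chi_0$.

For $\chi\le\chi_0$, the function $\ell_P$ therefore has a unique minimizer $z_P$, and $|z_P|\le2|\nabla\ell_P(0)|=O(\chi)$. Expanding $\mathbf h$ gives $A=z_P+O(\chi^2)$. For $|z|\le r_0$,
$$\tfrac14|z-z_P|^2\le D(z)\le|z-z_P|^2,\qquad\nabla D(z)=z-z_P+O(|z|^2+\chi^2),$$
while $D\ge c$ elsewhere. These facts imply (a)–(c) for large $K$.

For $\chi>\chi_0$ and large $K$, part (c) is vacuous and the right side of (a) is negative. Part (b) follows from $D\le\ell_P\le C$ on $|z|\le r_0$. ∎

## Appendix B. Proof of Lemma 2

We begin with a weighted, vector-valued form of [10, Theorem 2], and include a proof for completeness.

**Lemma 4.** *Let $\nu$ be a positive probability vector on a finite set $\mathcal J$. Let $V$ be a space of vector-valued functions on $\mathcal J$ with $\dim V\le d$, and let $\kappa>0$. There are $w_j\in[0,1]$ and $\lambda_j\in[0,\kappa]$ such that $\sum_j\nu(j)\lambda_j\le d$, $\nu(w<1)\le d/\kappa$, and*
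$$|w_jv(j)|^2\le\lambda_j\|wv\|_{L^2(\nu)}^2\qquad(v\in V,\ j\in\mathcal J).$$

*Proof.* Write the elements of $V$ as $v(j)=\mathbf V_j\xi$ with $\xi\in\mathbb R^d$. For $\eta>0$, let $\boldsymbol\Sigma=\eta\mathbf I+\sum_j\nu(j)w_j^2\mathbf V_j^{\mathrm T}\mathbf V_j$. The function
$$\kappa\sum_j\nu(j)\log w_j^2-\log\det\boldsymbol\Sigma$$
attains its maximum on $(0,1]^{\mathcal J}$, because it tends to $-\infty$ when any $w_j\to0$.

Its derivative in $\log w_j^2$ is $\nu(j)(\kappa-\lambda_j)$, where $\lambda_j=w_j^2\operatorname{tr}(\mathbf V_j\boldsymbol\Sigma^{-1}\mathbf V_j^{\mathrm T})$. At the maximum, therefore, $\lambda_j\le\kappa$ and $(1-w_j)(\kappa-\lambda_j)=0$. Moreover, $\sum_j\nu(j)\lambda_j=\operatorname{tr}(\mathbf I-\eta\boldsymbol\Sigma^{-1})\le d$. By Cauchy–Schwarz,
$$|w_jv(j)|^2\le\lambda_j\xi^{\mathrm T}\boldsymbol\Sigma\xi=\lambda_j\big(\|wv\|^2+\eta|\xi|^2\big).$$
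Let $\eta\to0$ along a sequence on which $(w,\lambda)$ converges. All these relations pass to the limit. Since $\lambda_j=\kappa$ whenever $w_j<1$, we get $\kappa\,\nu(w<1)\le d$. ∎

**Lemma 5.** *Let $(\alpha,t)$ be admissible and $\Phi\in\{\mathcal E,\mathcal Q\}$. If $Z$ has rank at most $6k$ and vanishes outside $E\subseteq\mathcal X\times\mathcal J$, then*
$$\Phi(Z)-\Phi(0)\ge c\|Z\|_\wedge^2-C\big(\alpha^2\mu(E)+t^2\big).\tag{18}$$
*If also $\|Z\|_\infty\le1/K$, then*
$$\Phi(Z)-\Phi(0)\le C\big(\|Z\|_2^2+\alpha^2\mu(E)+t^2\big).\tag{19}$$

*Proof.* For type I, $\int_E\omega^2\le2\alpha^2\mu(E)+2t^2$. Both claims for $\mathcal E$ follow by integrating Assumption 1(a)–(b) over $E$ and using $0\le D(0)\le K\omega^2$. For $\mathcal Q$, use
$$\tfrac14|z|^2-|A|^2\le\tfrac12|z|^2-A^{\mathrm T}z\le|z|^2+|A|^2.$$

For type II, put $d=6k$ and $\ell=\log(e(1+I_{\chi^2})/s)\ge1$. We have
$$|\langle A,Z\rangle|\le\big(\alpha\sqrt{\mu(E)}+s\sqrt d\big)\|Z\|_2,\qquad \mathcal E(Z)-\mathcal E(0)=\int\phi(Z)-\langle A,Z\rangle.$$
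This gives (19) for both functions and (18) for $\mathcal Q$. We prove (18) for $\mathcal E$ in four steps.

*Step 1: Partitions of unity.* Choose spaces $U,V$ of functions on $\mathcal X,\mathcal Y$, each of dimension at most $d$, with $Z\in U\otimes V$. Let $\bar u_0=1$. For $i\ge1$, apply Lemma 4 on $(\mathcal X,P_X)$ to the space $\bar u_{i-1}U$ with $\kappa=d2^i$. With the resulting weight $w$, set
$$u_i=w\bar u_{i-1},\qquad \bar u_i=(1-w)\bar u_{i-1}.$$
The support $S_i$ of $\bar u_i$ has probability at most $2^{-i}$, and $u_1+\dots+u_i=1-\bar u_i$. Every $\xi\in u_iU$ satisfies $\|\xi\|_\infty^2\le d2^i\|\xi\|_2^2$. Construct $v_l$, $\bar v_l$ and supports $T_l$ on $\mathcal Y$ in the same way.

Let $M$ be the least positive integer with $ds2^{(M+1)/2}>1/12$. Then $M\le3\ell$ and $2^{-M}<288d^2s^2$. Below, $i,l\ge1$ and sums may be empty.

*Step 2: Projecting $N$.* For $i+l\le M$, let $N_{il}$ be the orthogonal projection of $N$ onto $(u_iU)\otimes(v_lV)$. In orthonormal bases of the two factors, $N_{il}(x,y)=\boldsymbol\xi(x)^{\mathrm T}\mathbf N\boldsymbol\zeta(y)$ with $\|\mathbf N\|_{\rm op}\le s$. Step 1 gives $|\boldsymbol\xi(x)|^2\le d2^i$ and $|\boldsymbol\zeta(y)|^2\le d2^l$. Hence, by the minimality of $M$,
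$$\|N_{il}\|_\infty\le ds2^{M/2}\le\tfrac1{12},\qquad\|N_{il}\|_2^2\le ds^2.$$
Since $u_iv_lZ\in(u_iU)\otimes(v_lV)$, we also have $\langle N,u_iv_lZ\rangle=\langle N_{il},u_iv_lZ\rangle$.

*Step 3: The remaining region.* The function
$$\theta=1-\sum_{i+l\le M}u_iv_l=\bar u_{M-1}+\sum_{i=1}^{M-1}u_i\bar v_{M-i}$$
takes values in $[0,1]$ and vanishes outside $\Omega=\bigcup_{i=1}^MS_{i-1}\times T_{M-i}$.

Each rectangle $B$ in this union has $\mu(B)\le2^{1-M}$ and
$$P_{X,Y}(B)=\int_B(1+A_0+N)\le2\mu(B)+s\sqrt{\mu(B)}.$$
Thus $\mu(\Omega)+P_{X,Y}(\Omega)\le CMd^2s^2$. Apply $\log_+v\le\log\Lambda+v/\Lambda$ with $v=1+A$ and $\Lambda=(1+I_{\chi^2})/s^2$. Since $D(0)\le1+(1+A)\log_+(1+A)$, we get
$$\int_\Omega\big(1+D(0)\big)\le2\mu(\Omega)+2\ell P_{X,Y}(\Omega)+s^2\le Ct^2.$$

*Step 4: Summation.* By Step 2,
$$\mathcal E(Z)-\mathcal E(0)=\sum_{i+l\le M}\int u_iv_l\big[\phi(Z)-(A_0\mathbf 1_E+N_{il})Z\big]+\int\theta\,[D(Z)-D(0)].$$
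Let $\psi=\min\{|Z|,1\}$. By (17), the first bracket is at least $\psi^2/6-3\alpha^2\mathbf 1_E-3N_{il}^2$. The second is at least $\psi^2/6-1-D(0)$. The total is therefore at least
$$\tfrac16\|Z\|_\wedge^2-3\alpha^2\mu(E)-3M^2ds^2-Ct^2.$$
Since $M^2ds^2\le Ct^2$, this proves (18). ∎

We now prove Lemma 2. By (18) with $E=\mathcal X\times\mathcal J$, we have $\|Z\|_\wedge\le\bar\alpha:=C_1\alpha$ for some $C_1\ge1$. Let $\psi=\min\{|Z|,1\}$. Let $T\ge4$ be a constant to be fixed in Step 3. The constants $c_0$ and $C_0$ are chosen after $T$.

*Step 1: A rectangle on which $Z$ is small.* Define
$$F=\Big\{x:\sum_j\nu(j)\psi(x,j)^2\le T\bar\alpha^2\Big\},\qquad G_0=\Big\{j:\sum_xP_X(x)\psi(x,j)^2\le T\bar\alpha^2\Big\}.$$
By Markov's inequality, both complements have probability at most $1/4$.

Apply Lemma 4 to the span of the functions $Z(x,\cdot)$, with $d=3k\ge k+2$ and $\kappa=1/(2K^2T\bar\alpha^2)$. For small $c_0$,
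$$\nu(w<1)\le6K^2Tk\bar\alpha^2\le1/4.$$
Let $G=G_0\cap\{w=1\}$ and $E=(F\times G)^c$. Then $\mu(F\times G)\ge3/8$.

Fix $x\in F$ and put $v=Z(x,\cdot)$. We have $\nu(|v|>1)\le T\bar\alpha^2$. Splitting the heads according to whether $|v|\le1$ gives
$$\|wv\|^2\le T\bar\alpha^2+T\bar\alpha^2\kappa\|wv\|^2\le T\bar\alpha^2+\tfrac12\|wv\|^2.$$
Consequently,
$$|Z(x,j)|^2\le2T\bar\alpha^2\lambda_j\le K^{-2}\qquad\text{on }F\times G.\tag{20}$$
In particular, $|Z|=\psi$ there. By (20) and the definition of $G_0$,
$$\int_{F\times G}|Z|^4\le\sum_{j\in G}\nu(j)\cdot2T\bar\alpha^2\lambda_j\cdot T\bar\alpha^2\le6kT^2\bar\alpha^4.$$

*Step 2: Extension.* For $x\notin F$, replace $(\mathbf f(x),b_0(x))$ in (5) by its $P_X$-average over $F$. For $j\notin G$, replace $(\mathbf G_j,\boldsymbol\beta_j)$ by zero for general losses, and by its $\nu$-average over $G$ for softmax. This defines $Z'\in\mathcal M_k$ with $Z'=Z$ on $F\times G$.

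Every other entry of $Z'$ is zero, or an average of $Z$ over $F\times\{j\}$, $\{x\}\times G$ or $F\times G$, with $j\in G$ or $x\in F$. Hence $\|Z'\|_\infty\le1/K$. Jensen's inequality gives
$$\int|Z'|^q\le\frac1{\mu(F\times G)}\int_{F\times G}|Z|^q\qquad(q=2,4).$$
With $q=4$, we get $\|Z'\|_4^4\le16kT^2\bar\alpha^4$, so $Z'\in\mathcal R$ for $C_0=4TC_1^2$. With $q=2$, subtracting the integral over $F\times G$ gives $\int_E|Z'|^2\le3\bar\alpha^2\mu(E)$.

*Step 3: The cost.* Let $\Gamma=\int_E\psi^2$. The sets $F^c\times\mathcal J$ and $\mathcal X\times G_0^c$ lie in $E$. Thus $P_X(F^c)$ and $\nu(G_0^c)$ are each at most $\Gamma/(T\bar\alpha^2)$, and
$$\bar\alpha^2\mu(E)\le2\Gamma/T+6K^2Tk\bar\alpha^4.\tag{21}$$

The array $Z\mathbf 1_E=Z-Z\mathbf 1_{F\times G}$ has rank at most $2k+4\le6k$, and so does $Z'\mathbf 1_E$. By Lemma 5 and Step 2,
$$\Phi(Z)-\Phi(Z')=\Phi(Z\mathbf 1_E)-\Phi(Z'\mathbf 1_E)\ge c_2\Gamma-C_2\big(\bar\alpha^2\mu(E)+t^2\big),$$
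where $c_2$ and $C_2$ do not depend on $T$. Take $T=\max\{4,4C_2/c_2\}$. By (21), the right side is at least $c_2\Gamma/2-C\Delta^2$. Finally, (21) also gives
$$\|Z-Z'\|_\wedge^2+\alpha^2P_X(F^c)\le2\Gamma+7\bar\alpha^2\mu(E)\le C(\Gamma+\Delta^2).$$
These two estimates imply (11). ∎

## Appendix C. Proof of Lemma 3

For $u,v,b\ge0$ we have
$$|u^2-v^2|\le b(v+b)\quad\Longrightarrow\quad|u-v|\le2b.\tag{22}$$
Indeed, if $v>b$, divide by $u+v\ge v$. Otherwise use $|u-v|^2\le|u^2-v^2|$.

Consider type I, and let $\Omega=\{\omega>1/K\}$. On $\Omega$ we have $\omega\le2(\omega-\alpha)_+$, because $\alpha\le1/(2K)$. By Assumption 1(b), $|r(z)|\le C\omega^2$ there for $|z|\le1/K$. Thus $\Omega$ contributes at most $Ct^2$ in absolute value to $\mathcal E(Z)-\mathcal Q(Z)=\int r(Z)$, and likewise for $Z'$.

Off $\Omega$, we have $\omega^2\le2\alpha^2+2(\omega-\alpha)_+$, so $\|\omega^2\mathbf 1_{\Omega^c}\|_2\le2\Delta$. Assumption 1(c) gives
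$$|r(z)-r(z')|\le K\big(|z|^2+|z'|^2+\omega^2\big)|z-z'|\qquad(|z|,|z'|\le1/K).$$
Cauchy–Schwarz and the $L^4$ bound in (10) now yield (12).

Taking instead $z'=A$ and using $0\le r(A)\le K\omega^4$, we obtain
$$|\mathcal E(Z)-\mathcal Q(Z)|\le C\Delta\big(\|Z-A\|_2+\Delta\big).$$
Together with (22), this proves (13).

For type II, $|r'(z)|=\phi(z)\le z^2$ for $|z|\le1$, whatever the value of $A$. Hence (12) follows directly from Cauchy–Schwarz and (10). ∎

## Appendix D. Proof of Theorem 1

For softmax regression, $I_k=\mathcal E(0)-\mathcal E_k$ and $H_k=\mathcal Q(0)-\mathcal Q_k$.

If (9) fails, then $\alpha+t\le C\Delta$. For type I, both $\mathcal E_k\le\mathcal E(0)$ and $\mathcal Q_k\le\mathcal Q(0)$ are at most $K\|\omega\|_2^2\le K(\alpha+t)^2$. By (18), both $I_k$ and $H_k$ are at most $C(\alpha^2+t^2)$. This proves the theorem in that case.

Assume (9). Since $\mathcal Q(Z^*)\le\mathcal Q(0)$, Lemma 2 with $\Phi=\mathcal Q$ gives $Z^\circ\in\mathcal R$ with
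$$\mathcal Q(Z^\circ)\le\mathcal Q_k+C\Delta^2.\tag{23}$$
For any $Z\in\mathcal M_k$ with $\mathcal E(Z)\le\mathcal E(0)$, Lemma 2 with $\Phi=\mathcal E$ gives $Z'\in\mathcal R$ with $\mathcal E(Z')\le\mathcal E(Z)+C\Delta^2$. Hence
$$\mathcal E_k\le\inf_{\mathcal R}\mathcal E\le\mathcal E_k+C\Delta^2.\tag{24}$$
By (23), the same inequalities hold for $\mathcal Q$. Taking infima over $\mathcal R$ in (13) proves (14).

For (15), put $S=\sqrt{2H_k}$. For $Z\in\mathcal M_k$, the array $Z-\Pi Z$ has rank at most $k$, so $\langle A,Z\rangle=\langle A,Z-\Pi Z\rangle\le S\|Z\|_2$. Therefore
$$\mathcal Q(0)-\mathcal Q(Z)\le S\|Z\|_2-\tfrac12\|Z\|_2^2=H_k-\tfrac12(\|Z\|_2-S)^2.\tag{25}$$
Apply (12) with $Z'=0$ and maximize the resulting quadratic in $\|Z\|_2$. With (24), this gives
$$I_k\le\tfrac12(S+C\Delta)^2+C\Delta^2.$$

In the other direction, (23) and (25) imply $\|Z^\circ\|_2\le S+C\Delta$. By (12) and (23),
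$$I_k\ge\mathcal E(0)-\mathcal E(Z^\circ)\ge H_k-C\Delta(S+\Delta).$$
Now (22) proves (15). ∎

## Appendix E. Proof of Theorem 2

We first record a standard stability form of the Eckart–Young theorem:
$$\mathcal Q(Z)-\mathcal Q_k\ge\tfrac\gamma2\|Z-Z^*\|_2^2\qquad(Z\in\mathcal M_k).\tag{26}$$
Put $B=A-Z^*$. If $B=0$, the claim is immediate. Otherwise let $\theta=\sigma_{k+1}/\sigma_k$. The singular values of $B/\theta$ are at most $\sigma_k$, so $Z^*$ is also a nearest point of $\mathcal M_k$ to $Z^*+B/\theta$. This gives $2\langle Z-Z^*,B\rangle\le\theta\|Z-Z^*\|_2^2$. Expanding $\mathcal Q(Z)$ then proves (26).

Assume (9), and take $Z^\circ$ from (23). By (26), $\|Z^\circ-Z^*\|_2^2\le C\Delta^2/\gamma$. For $Z'\in\mathcal R$, let $u=\|Z'-Z^*\|_2$. Combining (12), (23) and (26) yields
$$\mathcal E(Z')-\mathcal E(Z^\circ)\ge\frac\gamma2u^2-C\Delta u-\frac{C\Delta^2}{\sqrt\gamma}\ge\frac\gamma4u^2-\frac{C\Delta^2}\gamma.\tag{27}$$
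With (24), this proves (c).

Suppose also that $\delta\le\alpha$, and apply Lemma 2 to $Z$ with $\Phi=\mathcal E$. Since $\mathcal E(Z')\ge\mathcal E_k$ and $\mathcal E(Z^\circ)\ge\mathcal E_k$, inequality (11) gives
$$\|Z-Z'\|_\wedge^2+\alpha^2P_X(F^c)\le C(\Delta+\delta)^2,\qquad\mathcal E(Z')-\mathcal E(Z^\circ)\le C(\Delta+\delta)^2.$$
By (27), $u\le C(\Delta+\delta)/\gamma$. The triangle inequality proves (a).

For $i\le k$ with $\sigma_i>0$, the inner product of $(Z'-\Pi Z')(x,\cdot)$ with $g_i^*$ in $L^2(\nu)$ is an affine function of the feature of $Z'$. Take it as the $i$-th coordinate of $\mathbf T$, and set the other coordinates to zero. The corresponding inner product for $Z^*$ is $\sigma_if_i^*(x)$. The feature of $Z'$ equals $\mathbf f$ on $F$, so Bessel's inequality bounds the sum in (b) by $u^2$.

In the remaining cases, (9) fails or $\delta>\alpha$, and then $\alpha+t\le C(\Delta+\delta)$. By (18), both $\|Z\|_\wedge$ and $\|Z^*\|_\wedge$ are at most $C(\Delta+\delta)$. This gives (a), and (b) holds with $F=\emptyset$.

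If (9) fails, take $Z^\circ=0$ in (c). Indeed, (18) then bounds both $\mathcal E(0)-\mathcal E_k$ and $\|Z^*\|_2^2=2(\mathcal Q(0)-\mathcal Q_k)$ by $C\Delta^2$. ∎

## Appendix F. Proof of Theorem 3

*Step 1: Parameters.* Let $\eta_0\le1/12$ and $\rho=\min\{1,\sqrt k\epsilon\}$. Set
$$\alpha=\eta\epsilon\rho^{-2/(q+2)},\qquad p=\eta^3\min\{k\alpha^2,1\},\qquad\lambda=\eta^{-2}\max\{k\alpha^2,1\}.$$
Exponents at $q=\infty$ are understood as limits. Since $\rho\ge\epsilon$, we have $\alpha\le\eta$. Also $p\le1/4$ and $\lambda p=\eta k\alpha^2$. Considering $\rho<1$ and $\rho=1$ separately gives
$$\eta\rho^{q/(q+2)}\le\min\{\sqrt k\alpha,1\}\le\rho^{q/(q+2)}.$$
Therefore
$$\alpha p^{1/q}\le\eta\epsilon,\qquad\alpha\sqrt p\ge\eta^{7/2}\Psi_q(k,\epsilon).\tag{28}$$

*Step 2: The distribution.* Let both alphabets be $\Omega_0\cup\Omega_1$, where $\Omega_0=\{1,\dots,k\}\times\{\pm\}$ and $\Omega_1=\{1,\dots,k\}$. Both marginals spread mass $1-p$ uniformly on $\Omega_0$ and mass $p$ uniformly on $\Omega_1$.

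Let $\mathbf H$ be the $k\times k$ Hartley matrix, with entries $\cos(2\pi il/k)+\sin(2\pi il/k)$. Its entries are at most $\sqrt2$ in absolute value, and $\mathbf H/\sqrt k$ is orthogonal. Let $\mathbf e_i$ be the unit vectors of $\mathbb R^k$. Define
$$\boldsymbol\xi(i,\pm)=\pm\mathbf H\mathbf e_i,\quad\boldsymbol\zeta(i,\pm)=-\tfrac pk\mathbf 1\quad\text{on }\Omega_0,\qquad\quad\boldsymbol\xi(i)=0,\quad\boldsymbol\zeta(i)=\mathbf e_i-\tfrac pk\mathbf 1\quad\text{on }\Omega_1.$$
Both functions have mean zero, and
$$\mathbb E\boldsymbol\xi\boldsymbol\xi^{\mathrm T}=(1-p)\mathbf I,\qquad\mathbb E\boldsymbol\zeta\boldsymbol\zeta^{\mathrm T}=\tfrac pk\mathbf I-\tfrac{p^2}{k^2}\mathbf 1\mathbf 1^{\mathrm T},\qquad\mathbb E\boldsymbol\xi\boldsymbol\zeta^{\mathrm T}=0.$$
Put
$$A(x,y)=\alpha\,\boldsymbol\zeta(x)^{\mathrm T}\boldsymbol\xi(y)+\tfrac\alpha2\,\boldsymbol\xi(x)^{\mathrm T}\boldsymbol\zeta(y).\tag{29}$$

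The absolute values of the two terms sum to at most $\sqrt2\alpha(\mathbf 1_{\Omega_1}(x)+\mathbf 1_{\Omega_1}(y)+2p)$. Hence $\|A\|_{q'}\le6\alpha p^{1/q'}$ for every $q'\in[2,\infty]$. In particular, $|A|\le1/2$, and $\|A\|_q\le\epsilon$ by (28). Since $A$ has mean zero in each variable, $P_{X,Y}=(1+A)P_XP_Y$ is a distribution with the stated marginals.

*Step 3: The SVD prediction.* The two terms of (29) have orthogonal row spaces and orthogonal column spaces. The first has $k$ singular values, all between $(1-p)\alpha\sqrt{p/k}$ and $\alpha\sqrt{p/k}$. Those of the second are half as large. Thus $Z^*$ is the first term, $\gamma\ge1/3$, and
$$\sqrt{\mathcal Q_k}\ge\frac{3}{8\sqrt2}\,\alpha\sqrt p\ge\frac14\alpha\sqrt p.\tag{30}$$
With (28), this is the stated lower bound on $\mathcal Q_k$.

*Step 4: A better network.* The array
$$-\lambda\Big(\boldsymbol\zeta(x)-\frac{\alpha}{2\lambda}\boldsymbol\xi(x)\Big)^{\mathrm T}\Big(\boldsymbol\zeta(y)-\frac\alpha\lambda\boldsymbol\xi(y)\Big)$$
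has rank at most $k$. Let $E=\{(i,i):i\in\Omega_1\}$. The array $\boldsymbol\zeta(x)^{\mathrm T}\boldsymbol\zeta(y)$ differs from $\mathbf 1_E$ by an element of $\mathcal M_0$. Hence
$$Z=A-\lambda\mathbf 1_E-V\in\mathcal M_k,\qquad\text{where}\quad V(x,y)=\frac{\alpha^2}{2\lambda}\boldsymbol\xi(x)^{\mathrm T}\boldsymbol\xi(y).$$
We have $\mu(E)=p^2/k$, $|V|\le k\alpha^2/(2\lambda)\le1/2$, and $\|V\|_2^2\le k\alpha^4/\lambda^2$.

On $E$, both $A$ and $V$ vanish, so $D(Z)=\phi(-\lambda)\le\lambda$. Off $E$, we have $|Z-\log(1+A)|\le A^2+|V|\le1$, so $D(Z)\le3(A^4+V^2)$. Consequently,
$$\mathcal E_k\le C\alpha^2p\Big(\alpha^2+\frac{k\alpha^2}{\lambda^2p}+\frac{\lambda p}{k\alpha^2}\Big)=C\alpha^2p\Big(\alpha^2+\frac1{\eta\lambda}+\eta\Big)\le C\eta\mathcal Q_k,$$
where the last step uses (30).

*Step 5: Near-minimizers.* Since $A\ge-1/2$, we have $D(z)\ge\frac16\min\{(z-\log(1+A))^2,1\}$. Any $Z$ with $\mathcal E(Z)\le\mathcal E_k+\eta\mathcal Q_k$ therefore satisfies
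$$\|Z-A\|_\wedge\le\sqrt{6\mathcal E(Z)}+\|A\|_4^2\le C\sqrt{\eta\mathcal Q_k}.$$
On the other hand, $|A-Z^*|\le1$, so $\|A-Z^*\|_\wedge=\sqrt{2\mathcal Q_k}$. For small $\eta_0$, the triangle inequality gives $\|Z-Z^*\|_\wedge\ge\sqrt{\mathcal Q_k}$. ∎

## Appendix G. Proof of Corollary 3

We use the matrix Bernstein inequality [16, Theorem 1.6]. Let $\mathbf S_i$ be independent centered $d_1\times d_2$ matrices with $\|\mathbf S_i\|_{\rm op}\le b$. Suppose that $\sum_i\mathbb E\mathbf S_i\mathbf S_i^{\mathrm T}$ and $\sum_i\mathbb E\mathbf S_i^{\mathrm T}\mathbf S_i$ have operator norm at most $v$. Then
$$\Pr\Big\{\Big\|\sum_i\mathbf S_i\Big\|_{\rm op}\ge u\Big\}\le(d_1+d_2)\exp\Big(-\frac{u^2/2}{v+bu/3}\Big).$$

Associate with a sample $(x,y)$ the matrix $\mathbf e_y\mathbf e_x^{\mathrm T}/\sqrt{P_X^0(x)P_Y^0(y)}$. Let $\mathbf G$ be its expectation and $\hat{\mathbf G}$ its sample mean. Note that $\|\mathbf G\|_{\rm op}\le1+\epsilon$ and $|\mathcal X|,|\mathcal Y|\le1/p_0\le n_s$.

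After centering, we may take $b=2/p_0$ and $v=n_s/p_0$. The same values work for the scalars $\mathbf 1\{X=x\}/P_X^0(x)$ and $\mathbf 1\{Y=y\}/P_Y^0(y)$. Let $\beta=C\sqrt{\log n_s/(p_0n_s)}$, which is small by hypothesis. By a union bound, with probability at least $1-1/n_s$,
$$\|\hat{\mathbf G}-\mathbf G\|_{\rm op}\le\beta,\qquad|P_X/P_X^0-1|\le\beta,\qquad|P_Y/P_Y^0-1|\le\beta.$$

On this event, let $A_0=P^0/(P_X^0P_Y^0)-1$ and $N=A-A_0$. With $\mathbf U=\operatorname{diag}\sqrt{P_X/P_X^0}$ and $\mathbf V=\operatorname{diag}\sqrt{P_Y/P_Y^0}$, we have
$$[N]=\mathbf V^{-1}\hat{\mathbf G}\mathbf U^{-1}-\mathbf V\mathbf G\mathbf U.$$
Thus $\|N\|_{\rm op}\le s:=C\beta\le1$.

Finally, $1+I_{\chi^2}=\sum_{x,y}P_{X|Y}(x|y)P_{Y|X}(y|x)\le|\mathcal X|\le n_s$, and $s\ge n_s^{-1/2}$. The logarithm in Definition 1 is therefore at most $C\log n_s$. Taking $\alpha=\epsilon$ gives the stated bound. ∎
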